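# Stable Event Detection by Networked Learners: The Limits of Memoryless Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the networked detection model of Canzian and van der Schaar, votes from distant learners arrive late, and an event counts as detected only if the output becomes correct and then stays correct. We study the cost of the second requirement when labels are independent and uniform, votes are conditionally independent with a common accuracy, and events last long enough for all votes to arrive. We ask three questions. (1) Does a large network make detection reliable? (2) How good is the best weighted majority rule? (3) Does memory help? For every network, the least mis-detection probability of a fixed memoryless rule is $e^{-\Theta(m)}$, where the *width* $m$ is the largest number of votes that arrive with the same delay. On a loop it therefore stays bounded away from zero, however many learners there are. For networks with a growing number of delay classes of nearly maximal size, and with size polynomial in $m$, we find the exact exponents. Grids of dimension at least two are examples. The best weighted majority, over all real weights, attains the Rényi divergence of order $2/3$ between the two vote distributions. The best memoryless rule attains order $1$, and simple majority attains at most order $1/2$. Finally, one bit of memory makes the mis-detection probability exponentially small in the total number of learners, on every network.**

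***Index Terms*—Event detection, networked learners, outdated information, weighted majority, error exponents, Rényi divergence, hysteresis.**

## I. Introduction

An alarm that turns on, off, and on again is hard to act upon. Suppose that a router combines the opinions of other routers to decide whether an attack is under way. When the attack starts, the messages from nearby routers report it, while those from distant routers still describe normal traffic. As fresh opinions replace outdated ones, the combined evidence passes through the decision boundary, and noise can carry it across several times.

Canzian and van der Schaar [1] introduced a model that contains both ingredients of this problem. Local predictions, which we call *votes*, travel one hop per slot. An event is detected only if the output never returns to the wrong label after reaching the right one. Their scheme learns a cluster of voters and a weighted majority rule, and applies that rule to the most recent votes.

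In this paper we ask how reliable such a rule can be under this definition of detection. The answer depends on the *width* $m$ of the network, which is the largest number of votes that become fresh in one slot. The number of learners $K$ can be arbitrarily larger than $m$. For conditionally independent votes of accuracy $p=1-q$, and under the assumptions on events in Section III, we prove the following.

1. Every memoryless rule, linear or not, mis-detects with probability at least $(q/p)^{m+1}/32$.
2. On grids and similar networks, the best weighted majority has mis-detection probability $e^{-(D_{2/3}+o(1))m}$, whereas the best memoryless rule has $e^{-(D_1+o(1))m}$. Here $D_\gamma$ is the Rényi divergence of order $\gamma$. Equal weights are strictly suboptimal, although all voters are equally accurate.
3. A learner that remembers its previous output achieves $e^{-\Omega(K)}$ on every network.

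Section II discusses earlier work. Section III gives the setting and Section IV the aggregation rules. Section V states the results, Section VI illustrates them, and Section VII concludes. The proofs are in the appendices.

## II. Related Works

The closest work is [1], from which we take the delay model and the definition of detection. Its guarantees concern the realizable case and are derived from errors on complete vote vectors. They do not account for errors on mixtures of fresh and outdated votes (see Remark 2). Our noise model is that of its artificial data set.

The *decentralized detection* literature studies the error of a decision about a fixed hypothesis [2], including the effects of tree topologies [3], [4] and of graph distances [5]. For a single decision from independent, equally accurate votes, simple majority is optimal [6]. In contrast, we constrain the whole sequence of decisions that follows a change.

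Two recent works study other effects of *delay and geometry*. Monzon Baeza [7] computes the age of the evidence behind a fusion rule. Rospuskova, Tamuz, and Zhang [8] show that long paths with bounded information boundaries obstruct a form of common learning. Their obstruction resembles bounded width, but it concerns the beliefs of different agents rather than the successive outputs of one agent.

Spurious transitions of *Boolean functions* are known as hazards [9]. Jonasson and Steif [10] count output changes under stationary resampling of the inputs. They show that a large expected number of changes can come entirely from a rare event [10, Prop. 1.20]. Our lower bound must exclude this possibility. As in [10], we use the conditional independence of the past and the future.

In *finite-memory testing*, Hellman and Cover [11] showed that extreme likelihood ratios determine the error floor, and that good tests react only to extreme observations. Our floor is analogous, and the rule in Section IV-A borrows their principle. The constraint differs, since our rules see all $K$ votes at once.

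Finally, Appendix E borrows two devices from the analysis of threshold functions [12]: fixing the largest weights, and anti-concentration from geometrically separated weights. The rule in Section IV-C is a Schmitt trigger [13].

## III. The Considered Detection Setting

We fix one learner, the *receiver*, in a connected network of $K\ge2$ learners, and let $n$ be its eccentricity. *Shell* $1$ consists of the receiver and its neighbors. For $2\le k\le n$, shell $k$ consists of the learners at distance $k$. The *width* $m$ is the size of the largest shell.

Unless stated otherwise, we make the following assumptions.

- The labels of the events are independent and uniform on $\{-1,+1\}$.
- Each learner casts one vote per event. Given the labels, the votes are independent, and each is correct with a fixed probability $p\in(1/2,1)$.
- Every event lasts at least $n$ slots.

Let $X_k$ and $Y_k$ be the vote vectors of shell $k$ for the previous and the current event. By [1, Eq. (1)], in the $t$-th slot of the current event the receiver holds
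$$Z^t=(Y_1,\dots,Y_t,X_{t+1},\dots,X_n),\qquad 1\le t\le n,$$
and it holds $Z^n=Y$ afterwards. We set $Z^0=X$.

A *memoryless rule* is any fixed function $f:\{-1,+1\}^K\to\{-1,+1\}$. Its outputs are $F_t=f(Z^t)$. A *weighted majority* is a rule
$$f(z)=\operatorname{sgn}S(z),\qquad S(z)=w_0+\sum_i w_iz_i,$$
with real weights and $\operatorname{sgn}0=+1$. Zero weights are allowed, so every choice of cluster in [1] is included. Our lower bounds also cover rules trained on independent data, but not rules that are adapted using the two events under consideration.

As in [1, Eq. (3)], the event is *detected* if $F_1,\dots,F_n$ is a possibly empty run of wrong outputs followed by a nonempty run of correct ones. We write $P(f)$ for the probability of mis-detection. Its minimum over all memoryless rules is $P^*$, and its minimum over weighted majorities is $P^{\rm WM}$.

A *relapse at shell $k$* occurs if $F_{k-1}$ equals the current label and $F_k$ does not. Suppose that $f$ reads $L$ shells. Let $P_{\rm err}$ bound its error on a complete vote vector under either label, and let $P_{\rm rel}$ bound the probability of a relapse under either change of label. Then
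$$P(f)\le \tfrac12P_{\rm rel}+(L+1)P_{\rm err}. \tag{1}$$
Indeed, if the label does not change, $f$ sees at most $L+1$ inputs, each distributed as a complete vote vector.

Logarithms are natural. We set
$$q=1-p,\qquad \mu=p-q,\qquad \theta=\tfrac12\log(p/q),\qquad C=\log\cosh\theta=-\tfrac12\log(4pq).$$
Let $I_\pm(v)$ be the Kullback–Leibler divergence of a $\pm1$ variable with mean $v$ from one with mean $\pm\mu$. Thus $I_-(v)=I_+(-v)$ and $I_\pm(0)=C$. The Rényi divergences between the two vote distributions are
$$D_\gamma=\frac{\log\left(p^\gamma q^{1-\gamma}+q^\gamma p^{1-\gamma}\right)}{\gamma-1},$$
extended by continuity. They increase strictly with $\gamma$, and
$$D_{1/2}=2C,\qquad D_{2/3}=3\log\frac{\cosh\theta}{\cosh(\theta/3)},\qquad D_1=\mu\log\frac pq,\qquad D_\infty=\log\frac pq .$$

## IV. The Proposed Aggregation Rules

The first two rules use $L$ shells that have at least $m'$ learners each, and read exactly $m'$ votes from each of them. The *margin* of a set of votes is their sum.

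### A. Confident-shell rule

Fix an integer $h$ with $1\le h\le m'$. A shell scores $+1$ if its margin is at least $h$, scores $-1$ if its margin is at most $-h$, and scores $0$ otherwise. The output is the sign of the total score. After a change of label, a relapse requires some shell to be wrong by a margin of at least $h$.

### B. Two-level weighted majority

Let $J=\lfloor L/2\rfloor-1\ge1$, and take $2J+2$ of the shells in order of distance. Call the middle two, $a<a'$, *heavy*, and the others *light*. With $\bar z_k$ denoting the average of the votes read from shell $k$, set
$$S(z)=\bar z_a+\bar z_{a'}+\frac{2}{\mu J}\sum_{k\text{ light}}\bar z_k. \tag{2}$$
The light shells supply an almost noiseless drift and secure the final decision. The heavy shells carry the sum quickly across zero.

### C. Majority with hysteresis

This rule stores its previous output. It outputs $+1$ if the margin of all $K$ votes exceeds $\mu K/2$, outputs $-1$ if the margin is below $-\mu K/2$, and otherwise repeats the stored output.

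## V. Performance Limits and Guarantees

### A. A floor for all memoryless rules

The first result allows unequal accuracies and arbitrary dependence within a shell.

**Lemma 1.** *Replace the assumption on the votes by the following. Given the labels, the vectors of different shells and events are independent. Under label $\pm1$, shell $k$ has law $P_k^\pm$, and these two laws have the same finite support. Suppose that $\kappa\in(0,1]$ satisfies*
$$P_k^-(A)\,P_k^+(A^c)\ \ge\ \kappa\,P_k^+(A)\,P_k^-(A^c) \tag{3}$$
*for all $k$ and all sets $A$. Then every memoryless rule has $P(f)\ge\kappa/32$.*

*Proof:* See Appendix A. ∎

The bound does not depend on the number of shells. We now return to votes of accuracy $p$. Let $H$ be the largest absolute margin of a shell in one event.

**Theorem 1.** *For every network, every memoryless rule, and every integer $h\ge0$,*
$$P(f)\ \ge\ \frac1{32}\Pr[H\le h]^2\left(\frac qp\right)^{h+1}. \tag{4}$$
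*Moreover,*
$$\frac1{32}\left(\frac qp\right)^{m+1}\le P^*\le P^{\rm WM}\le(4pq)^{m/2}. \tag{5}$$

*Proof:* See Appendix B. ∎

**Corollary 1.** *Along any sequence of networks, $P^*\to0$ if and only if $m\to\infty$.*

*Remark 1.* The lower bound in (5) cannot be improved by more than a factor depending on $p$. If $m$ is fixed and the number of shells of size $m$ grows, Appendix C gives $\limsup P^*\le \eta/(2-2\eta)$, where $\eta=(q/p)^m$.

*Remark 2.* Realizability does not prevent relapses either. Take a line of four learners with the receiver at one end. Let the receiver's vote be constant, let the other three votes be independent and uniform, and let the label be their majority. A rule that is correct on all complete vectors must compute this majority. On the transition from $(+,+,-)$ to $(+,-,+)$ it outputs $+,-,+$. Hence every memoryless rule has $P(f)\ge1/64$ in this realizable example.

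### B. Exact exponents

A sequence of networks is *wide* if $m\to\infty$ and there are $L\to\infty$ shells with at least $m'=(1-o(1))m$ learners each. We call these the *wide shells*. The *exponent* of a sequence of probabilities $P$ is $\lim(-\log P)/m$.

**Theorem 2.** *Consider a wide sequence in which $(\log L)/m$ and $(\log n)/m$ both tend to $r\in[0,\infty)$. Let $u_r$ be the largest $u\in[\mu,1]$ with $I_+(u)\le r$. Then $P^*$ has exponent $u_r\log(p/q)$, and confident-shell rules attain it.*

*Proof:* See Appendix C. ∎

The exponent equals $D_1$ for $r=0$ and reaches $D_\infty$ at $r=\log(1/p)$. Thus a wide sequence needs exponentially many shells to exceed $D_1$.

**Theorem 3.** *Consider a wide sequence with $K\le m^{O(1)}$.*

*(a) $P^{\rm WM}$ has exponent $D_{2/3}$, and the rule (2) attains it.*

*(b) The simple majority of all $K$ votes has $P(f)\ge e^{-(D_{1/2}+o(1))m}$. If all shells are wide, its exponent is $D_{1/2}$.*

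*Proof:* See Appendices D and E. ∎

**Corollary 2.** *Under the assumptions of Theorem 3, $P^{\rm WM}/P^*=e^{(D_1-D_{2/3}+o(1))m}$.*

*Remark 3.* A relapse at a heavy shell involves three samples: the old votes of that shell, its new votes, and the votes held from the other heavy shell. The cheapest joint deviation of these samples costs $\min_v\{2I_+(v)+I_-(v)\}=D_{2/3}$. The difficult half of Theorem 3 is that no weights do better, even if they are negative, unequal within shells, or spread over many scales.

### C. The effect of one bit of memory

**Theorem 4.** *On every network, majority with hysteresis mis-detects with probability at most $2(n+1)e^{-\mu^2K/8}$.*

*Proof:* See Appendix F. ∎

## VI. Illustrative Examples

For the loop topology of [1], $m=3$. With $p=3/4$, Theorem 1 gives $P^*\ge1/2592$ for every $K$, while the bound of Theorem 4 tends to zero exponentially.

Next consider a grid of fixed dimension $d\ge2$ and side $\ell$, with any receiver. The number of nodes at each distance is a convolution of $d$ sequences, each with sum $\ell$ and bounded total variation. Hence $m=\Theta(\ell^{d-1})$, and consecutive shell sizes differ by $O(\ell^{d-2})$. The $\lfloor\sqrt\ell\rfloor$ shells nearest to a largest one are therefore wide, and Theorems 2 and 3 apply with $r=0$. In particular, on a square grid $P^*=e^{-\Theta(\sqrt K)}$.

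Table I evaluates the exponents. As $p\to1/2$, the first three approach the proportions $3:4:6$.

| $p$ | Simple majority, all shells wide: $D_{1/2}$ | Best weighted majority: $D_{2/3}$ | Best rule: $D_1$ | Best rule, $r\ge\log(1/p)$: $D_\infty$ |
|---|---|---|---|---|
| 0.60 | 0.041 | 0.054 | 0.081 | 0.405 |
| 0.75 | 0.288 | 0.382 | 0.549 | 1.099 |
| 0.90 | 1.022 | 1.336 | 1.758 | 2.197 |

TABLE I: Exponents of memoryless rules on wide sequences. The first three assume $K\le m^{O(1)}$.

## VII. Conclusions and Future Work

With independent noisy votes, the requirement that a correct output stay correct makes the width of the network the limiting resource for memoryless aggregation. On wide networks of polynomial size, weighted majority loses a further exponential factor, whose exponent we determined. One stored bit restores exponential decay in the number of learners.

Several questions remain open. We have not determined the exponent of weighted majority for networks of superpolynomial size, or the exact exponents for networks with few wide shells, such as regular trees. The best exponent with one bit of memory is also unknown. Finally, our rules use the value of $p$, and it would be useful to learn them from delayed feedback as in [1].

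## Appendix A: Proof of Lemma 1

Auxiliary symbols are local to each appendix. Call a word a *rise* if it is a nonempty run of $-1$ followed by a nonempty run of $+1$. Let $\delta$ be the probability that $(F_0,\dots,F_n)$ is not a rise, given that the label changes from $-1$ to $+1$. Define $\delta'$ in the same way for $-f$ and the opposite change.

Let $\pi_{\sigma\sigma'}$ be the mis-detection probability given consecutive labels $\sigma,\sigma'$. Under the first change, a detected event with $F_0=-1$ gives a rise, and $\Pr[F_0=+1]\le\pi_{--}$. Hence $\delta\le\pi_{-+}+\pi_{--}$. Likewise $\delta'\le\pi_{+-}+\pi_{++}$, so
$$\delta+\delta'\le4P(f). \tag{6}$$
Condition (3) is symmetric in the labels, since $A$ can be complemented. It therefore suffices to prove $\delta\ge\kappa/16$.

Fix $k$ and condition on the *context* $(Y_1,\dots,Y_{k-1},X_{k+1},\dots,X_n)$. The *past* $(F_0,\dots,F_{k-1})$ is then a function of $X_1,\dots,X_k$, and the *future* $(F_k,\dots,F_n)$ is a function of $Y_k,\dots,Y_n$. They are conditionally independent.

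Let $A$ be the set of values of shell $k$ for which $f=+1$ in this context, and put $\alpha_k=P_k^-(A)$ and $\beta_k=P_k^+(A^c)$. Define the following conditional probabilities:

- $a_k$, that the past is constantly $-1$, and $a_k'$, that the past is a rise;
- $b_k$, that the future is constantly $+1$, and $b_k'$, that the future is a rise.

Then $a_k\le1-\alpha_k$, $a_k'\le\alpha_k$, $b_k\le1-\beta_k$, and $b_k'\le\beta_k$. The output can change at $k$ only if the context is *active*, meaning that $\alpha_k,\beta_k\in(0,1)$. We drop the index $k$ and write $\langle g\rangle=\sum_k\mathbb E[g_k;\text{ context active}]$. Then
$$\langle ab\rangle=1-\delta,\qquad\langle a'\beta\rangle\le\delta,\qquad\langle\alpha b'\rangle\le\delta. \tag{7}$$
The first sum counts rises by their only switch. The second and third count words that are not rises, by their second and their second-to-last switch respectively.

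We next show that
$$\Big\langle a(\beta-b')\log\frac1\beta\Big\rangle\le\delta\log\frac e\delta,\qquad\Big\langle b(\alpha-a')\log\frac1\alpha\Big\rangle\le\delta\log\frac e\delta. \tag{8}$$
Let $G_k$ be the event $F_0=\dots=F_k=-1$, and let $V=\sum_{k\ge1}\mathbf 1_{G_k}\log(1/\beta_k)$. Reveal all of $X$, and then $Y_1,Y_2,\dots$ in turn. The process $\mathbf 1_{G_k}/(\beta_1\cdots\beta_k)$, with $0/0=0$, is a nonnegative supermartingale that starts at a value of at most $1$. The maximal inequality gives $\Pr[V>v]\le e^{-v}$ for $v\ge0$.

Now $a_k(\beta_k-b_k')$ is the conditional probability that $G_k$ holds and the future is not a rise. In that case the whole word is not a rise. The first sum in (8) is therefore at most
$$\mathbb E[V;\text{ not a rise}]\le\int_0^\infty\min(\delta,e^{-v})\,dv=\delta\log(e/\delta).$$
The second bound follows in the same way, by revealing $Y$ and then $X_n,X_{n-1},\dots$, and using the final run of $+1$.

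Put $x=\kappa^{-1/2}\ge1$ and $\psi=x/\log(1+x)$. In an active context let $r=(1-\alpha)/\alpha$ and $s=(1-\beta)/\beta$. By (3), $rs\le x^2$.

Suppose that $s\le x$. Since $s/\log(1+s)$ is increasing, $s\le\psi\log(1+s)=\psi\log(1/\beta)$. Using $b\le s\beta$ and $a\le r\alpha$, we get
$$ab\le asb'+as(\beta-b')\le\frac{\alpha b'}\kappa+\psi\,a(\beta-b')\log\frac1\beta .$$
Otherwise $r\le x$, and symmetrically
$$ab\le\frac{a'\beta}\kappa+\psi\,b(\alpha-a')\log\frac1\alpha .$$
Summing and applying (7) and (8) yields
$$1\le\delta+\frac{2\delta}\kappa+2\psi\,\delta\log\frac e\delta .$$
The right side increases on $[0,1]$. At $\delta=\kappa/16$ it is at most
$$\frac3{16}+\frac{\log(16ex^2)}{8x\log(1+x)}\le\frac3{16}+\frac1{2\log2}<1,$$
because $\log(16ex^2)\le4x$ for $x\ge1$. Hence $\delta\ge\kappa/16$. ∎

## Appendix B: Proof of Theorem 1

Assume $\Pr[H\le h]>0$, and condition on $H\le h$ in both events. This condition has probability $\Pr[H\le h]^2$ under every pair of labels, and it preserves the conditional independence of the shells. By Lemma 1, it suffices to verify (3) for the conditioned laws with $\kappa=\rho^{-(h+1)}$, where $\rho=p/q$.

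Consider a shell with $\ell$ learners. After conditioning, its number $N$ of positive votes ranges over an interval $[s,\ell-s]$ with $\ell-2s\le h$. A vote vector has probability $P^\pm$ proportional to $\rho^{\pm N}$.

First take $A=\{N\ge t\}$ with $s<t\le\ell-s$, and define
$$T(x)=\sum_{j=0}^{\ell-s-t}\binom{\ell}{t+j}x^j,\qquad U(x)=\sum_{j=0}^{t-1-s}\binom{\ell}{t-1-j}x^j .$$
Then
$$\frac{P^+(A)P^-(A^c)}{P^-(A)P^+(A^c)}=\rho^2\,\frac{T(\rho)}{T(1/\rho)}\,\frac{U(\rho)}{U(1/\rho)}. \tag{9}$$
Let $Q(x)=\sum_{j=0}^dc_jx^j$ be either polynomial. In both cases $c_{d-j}=\binom\ell{s+j}$. For $j\le d/2$, the coefficient $c_j$ is a binomial coefficient whose lower index lies between $s+j$ and $\ell-s-j$, so $c_j\ge c_{d-j}$. Therefore
$$\rho^dQ(1/\rho)-Q(\rho)=\sum_{j<d/2}(c_j-c_{d-j})(\rho^{d-j}-\rho^j)\ge0.$$
The two degrees add up to $\ell-2s-1$. Thus (9) is at most $\rho^{\ell-2s+1}\le1/\kappa$.

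For a general set $A$, condition (3) says that $P^+(A)\le\varphi(P^-(A))$, where $\varphi(y)=y/(\kappa+(1-\kappa)y)$ is concave. By the Neyman–Pearson lemma, the point $(P^-(A),P^+(A))$ lies on or below the polygonal line through $(0,0)$, the points of the threshold sets, and $(1,1)$. All vertices of this line lie on or below the graph of $\varphi$, so (3) holds. This proves (4).

Taking $h=m$ gives the lower bound in (5). For the upper bound, use the majority of one largest shell. Its output changes at most once per event, so it mis-detects only when its final output is wrong. The Chernoff bound for this event is $e^{-Cm}=(4pq)^{m/2}$. ∎

## Appendix C: Proof of Theorem 2

*Converse.* If $u_r=1$, use (5). Otherwise take $\varepsilon>0$ with $u_r+\varepsilon<1$, and let $h=\lceil(u_r+\varepsilon)m\rceil$.

Under label $+1$, the moment generating function of a vote is at least $1$ at positive arguments. The Chernoff bound for $m$ votes therefore applies to every shell, and the lower tail of the margin is smaller than the upper one. Hence
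$$\Pr[H>h]\le2n\,e^{-mI_+(u_r+\varepsilon)}\to0.$$
Apply (4) and let $\varepsilon\to0$.

*Achievability.* Consider the confident-shell rule with threshold $h$. Let $a$ and $b$ be the probabilities that the score of a shell equals the label and its opposite, respectively. A vector with margin at least $h$ has likelihood ratio at least $(p/q)^h$. Thus $b\le\eta a$, where $\eta=(q/p)^h$.

Fix a change of label and the context of a shell. If the output depends on that shell, then it is $+1$ either exactly when the score is $1$, or exactly when the score is nonnegative. In both cases a relapse has probability $b(1-a)$, and a switch to the correct label has probability $a(1-b)$. The first is at most $\eta$ times the second.

The two kinds of switch alternate. So the expected number $R$ of relapses satisfies $R\le\eta(R+1)$. Together with the Chernoff bound for the total score, this gives
$$P_{\rm rel}\le\frac\eta{1-\eta},\qquad P_{\rm err}\le\left(1-(\sqrt a-\sqrt b)^2\right)^L. \tag{10}$$
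With $h=m'=m$ fixed and $L\to\infty$, (1) and (10) prove Remark 1.

For the theorem, take $h=\lceil(u_r-\varepsilon)m'\rceil$ with $\varepsilon>0$ small.

- If $r=0$, then $u_r=\mu$. Both $1-a$ and $b$ are $e^{-\Omega(m)}$, so $P_{\rm err}\le e^{-\Omega(Lm)}$.
- If $r>0$, take $\varepsilon<u_r-\mu$. Then $a=e^{-mI_+(u_r-\varepsilon)+o(m)}$ and $I_+(u_r-\varepsilon)<r$. Hence $La\ge e^{\Omega(m)}$, and $P_{\rm err}\le e^{-La/4}$ for large $m$.

In both cases $(L+1)P_{\rm err}$ decays faster than every exponential in $m$. By (1), $P(f)=O((q/p)^h)$. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. ∎

## Appendix D: Proof of Theorem 3, Achievability

Consider the rule (2) and fix $\varepsilon\in(0,1)$. By Hoeffding's inequality, the light term stays within $\varepsilon$ of its mean throughout the event, except with probability at most
$$2(2J+1)e^{-\varepsilon^2\mu^2Jm'/16}.$$
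Since $J\to\infty$, this decays faster than every exponential in $m$, and we discard the exceptional event.

When all the votes held refer to the same label, the mean of the light term is $4$ times that label. The heavy terms contribute at most $2$ in absolute value, so the output is correct. Only relapses after a change of label remain. We treat the change from $-1$ to $+1$. The other is symmetric, because all inequalities used below are non-strict.

A relapse at $a$ implies $\bar X_a+\bar X_{a'}\ge-\varepsilon$ and $\bar Y_a+\bar X_{a'}\le\varepsilon$. Hence
$$2\bar X_a-\bar Y_a+\bar X_{a'}\ge-3\varepsilon.$$
A vote $z$ with mean $\pm\mu$ satisfies $\mathbb Ee^{\lambda z}=\cosh(\lambda\pm\theta)/\cosh\theta$. The Chernoff bound with multiplier $2\theta m'/3$ bounds the probability of this relapse by
$$e^{2\theta\varepsilon m'}\left(\frac{\cosh(\theta/3)}{\cosh\theta}\right)^{3m'}=e^{-(D_{2/3}-2\theta\varepsilon)m'}.$$
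Similarly, a relapse at $a'$ implies $\bar X_{a'}-\bar Y_a-2\bar Y_{a'}\ge-3\varepsilon$, and the same bound holds.

Before shell $a$ is updated, the light term has nonpositive mean. A relapse at a light shell $k<a$ therefore implies both $\bar X_k\ge\bar Y_k$ and $\bar X_a+\bar X_{a'}\ge-\varepsilon$. These events are independent, and their joint probability is at most $e^{-(4C-\theta\varepsilon)m'}$. For $k>a'$, use $\bar Y_a+\bar Y_{a'}\le\varepsilon$ instead.

We have $D_{2/3}\le3C$, and there are polynomially many shells. A union bound, followed by $\varepsilon\to0$, gives $P(f)\le e^{-(D_{2/3}-o(1))m}$.

For simple majority with all shells wide, a relapse at $k$ requires the margin of that shell to move in the wrong direction. Thus $P_{\rm rel}\le ne^{-2Cm'}$ and $P_{\rm err}\le e^{-CK}$. Since $K/m\to\infty$, (1) gives $P(f)\le e^{-(D_{1/2}-o(1))m}$. ∎

## Appendix E: Proof of Theorem 3, Converse

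We condition on a change of label from $-1$ to $+1$. For $1\le k\le n$, let $B_k$ be the probability of a relapse at $k$. Add two empty shells, $0$ and $n+1$, and set $B_0=\Pr[F_0=+1]$ and $B_{n+1}=\Pr[F_n=-1]$. By (6), every $B_k$ is at most $4P(f)$. Writing $E=D_{2/3}$, it suffices for part (a) to prove
$$\max_kB_k\ge e^{-Em-o(m)} \tag{11}$$
for an arbitrary sequence of weighted majorities.

Let $u=\tanh(\theta/3)$. The identity
$$I_\pm(\tanh\lambda)=(\lambda\mp\theta)\tanh\lambda+\log(\cosh\theta/\cosh\lambda)$$
and the convexity of $I_+$ give
$$E=2I_+(u)+I_-(u)\ \ge\ I_+(u)+2C. \tag{12}$$
Put $\Lambda=\lceil\log^2m\rceil$. A quantity is *negligible* if it decays faster than every power of $m$.

### Step 1: Change of measure

Let $\mu'=(1+\mu)/2$. For $b\in[-\mu',\mu']^K$, let $\nu_b$ be the product law on vote vectors with means $b$, and let $M(b)=w_0+w\cdot b$. Define
$$c_k(b)=\sum_{i\text{ in shells}\le k}I_+(b_i)+\sum_{i\text{ in shells}\ge k}I_-(b_i),$$
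where shell $k$ is counted twice. Let $Q_{k,b}$ be the product law of $(X,Y)$ in which the $Y_j$ with $j\le k$ and the $X_j$ with $j\ge k$ have means $b$, and the other votes are unchanged. Its divergence from the true law is $c_k(b)$.

On $[-\mu',\mu']$, the functions $I_\pm$ have bounded second derivatives, and $I_\pm(v)\ge(v\mp\mu)^2/2$. Suppose that $c_k(b)=O(m)$. Then the squared changes of the means sum to $O(m)$, which has two consequences.

**(i)** If $\|b'-b\|_2^2=o(m)$, then $c_k(b')\le c_k(b)+o(m)$. This follows from Taylor's formula and the Cauchy–Schwarz inequality.

**(ii)** An event with $Q_{k,b}$-probability $e^{-o(m)}$ has true probability at least $e^{-c_k(b)-o(m)}$. Indeed, the log-likelihood ratio is a sum of independent terms whose squared ranges total $O(m)$. By Hoeffding's inequality, it exceeds $c_k(b)+\varepsilon m$ with $Q_{k,b}$-probability $e^{-\Omega(\varepsilon^2m)}$, for each fixed $\varepsilon>0$.

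### Step 2: Steering the sum to zero

The *head* of shell $k$ consists of its $\lceil m/\Lambda\rceil$ learners with the largest $|w_i|$, or of the whole shell if it is smaller. Let $R_k$ and $W_k$ be the sums of $|w_i|$ over the head and over the shell. Then $R_k\le W_k\le\Lambda R_k$, and every weight in the shell satisfies $|w_i|\le R_k$.

**Lemma 2.** *Let $1\le k\le n$, $\|b\|_\infty\le\mu+o(1)$, and $c_k(b)=O(m)$. Let $t\in\mathbb R^K$ satisfy $t_iw_i\ge0$, $\|t\|_\infty=o(1)$, and $\|t\|_2^2=o(m)$. Put $\Delta=w\cdot t$ and $\omega=\max\{|w_i|:t_i\ne0\}$. If*
$$0<\omega\le R_k,\qquad\Delta\ge\Lambda\omega,\qquad\nu_b(|S|\le\Delta/4)\ge m^{-O(1)},$$
*then $B_k\ge e^{-c_k(b)-o(m)}$.*

*Proof:* Couple all product laws by using one uniform variable per coordinate. Passing from $b$ to $b+t$ increases $S$ by a sum of independent terms in $[0,2\omega]$ with total mean $\Delta$. By the Chernoff bound, the increase is at least $\Delta/2$ except with probability $e^{-\Lambda/16}$, which is negligible. The same holds for the decrease from $b$ to $b-t$. So with probability at least $m^{-O(1)}$, the sum is negative at $b-t$ and positive at $b+t$.

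Move from $b-t$ to $b+t$ one coordinate at a time. On the event just described, some step changes a vector $z$ into $z'$ with $S(z)<0\le S(z')$. Let $T$ be $S$ minus the contribution of the head of shell $k$. Then
$$T(z)<R_k,\qquad T(z')\ge-R_k,\qquad0\le T(z')-T(z)\le2R_k.$$
Hence one of $T(z)$ and $T(z')$ lies in $[-R_k,R_k)$. There are only $K+1$ intermediate mean vectors, so one of them, $b'$, satisfies
$$\nu_{b'}(-R_k\le T<R_k)\ge m^{-O(1)}.$$

Under $Q_{k,b'}$, the vectors $Z^{k-1}$ and $Z^k$ have law $\nu_{b'}$, and they are i.i.d. given the other shells. By Jensen's inequality, both have $T\in[-R_k,R_k)$ with probability at least $m^{-O(1)}$.

Independently of this, with probability $e^{-O(m/\Lambda)}$, the head of $X_k$ contributes $+R_k$ and the head of $Y_k$ contributes $-R_k$. Together these events give $S(Z^{k-1})\ge0>S(Z^k)$, which is a relapse at $k$. Facts (i) and (ii) finish the proof. ∎

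### Step 3: Removing dominant weights

Sort the $|w_i|$, $i\ge1$, in decreasing order, pad the list with zeros, and divide it into blocks of length $\lceil\sqrt m\rceil$. Let $G=\lceil\log_2K\rceil+1$. Prescribing the votes in at most $G$ blocks, identically in $X$ and $Y$, is an event of probability $e^{-o(m)}$. So it suffices to prove (11) for a rule obtained by such a restriction.

Suppose that none of the first $G$ blocks has a last entry that is positive and at least half its first entry. Then the entries after these blocks total at most $\|w\|_\infty/2$. Prescribe the first $G$ blocks so that every nonzero term $w_iz_i$ has sign $\operatorname{sgn}w_0$. The restricted rule is constant, so its $B_0$ or $B_{n+1}$ equals $1$.

Otherwise, prescribe all blocks that precede such a block, and absorb them into $w_0$. At least $\sqrt m$ of the remaining weights are within a factor $2$ of the largest. After rescaling, we may therefore assume that
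$$\|w\|_2=1,\qquad\|w\|_\infty\le2m^{-1/4},$$
where the norms exclude $w_0$. Under every product law, $|S-\mathbb ES|>\Lambda$ now has negligible probability.

From here on, let $t=m^{1/8}w$ and $\Delta=m^{1/8}$. This vector satisfies the norm conditions of Lemma 2.

### Step 4: Large shells

Call shell $k$ *large* if $R_k\ge1$ or $k\in\{0,n+1\}$. For a large shell, let
$$\mathcal B_k=\{b\in[-\mu,\mu]^K:c_k(b)\le Em\}.$$
This set is convex, and it is nonempty by (12).

Suppose that $1\le k\le n$ and $|M(b)|\le\Delta/8$ for some $b\in\mathcal B_k$. Then Lemma 2 gives (11).

Suppose next that $M(b)\ge-\Delta/8$ for some $b\in\mathcal B_0$. Then $F_0=+1$ with probability $1-o(1)$ under $Q_{0,b+t}$, and (i) and (ii) give (11). The case $M(b)\le\Delta/8$ with $b\in\mathcal B_{n+1}$ is symmetric.

In the remaining case, $|M|>\Delta/8$ on $\mathcal B_k$ for every large $k$. By convexity, $M$ has a constant sign on each of these sets. The sign is negative for $k=0$ and positive for $k=n+1$. So there are large shells $a<a'$, with no large shell between them, such that
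$$M<-\Delta/8\ \text{ on }\mathcal B_a,\qquad M>\Delta/8\ \text{ on }\mathcal B_{a'}. \tag{13}$$

For $a\le j<a'$, define the mean vector $b^j(v,v')$ as follows. It equals $v$ on shell $a$ and $v'$ on shell $a'$. On the other shells it equals $+\mu$ up to shell $j$, and $-\mu$ after shell $j$. The difference
$$\Gamma=M(b^{a'-1}(v,v'))-M(b^a(v,v'))$$
does not depend on $(v,v')$. By (12),
$$b^a(u,-u),\ b^a(u,-\mu)\in\mathcal B_a,\qquad b^{a'-1}(u,-u),\ b^{a'-1}(\mu,-u)\in\mathcal B_{a'}.$$
Applying (13) at $(u,-u)$ shows that $\Gamma>\Delta/4$.

Now move $(v,v')$ along the segment from $(u,-\mu)$ to $(\mu,-u)$. By (13), $M(b^a)$ starts below $-\Delta/8$ and ends above $\Delta/8-\Gamma$. At some point it lies in the nonempty interval $[\Delta/8-\Gamma,-\Delta/8]$. Fix such a point, so that
$$M(b^a)\le-\Delta/8,\qquad M(b^{a'-1})\ge\Delta/8. \tag{14}$$

By convexity, $I_+(v)+I_-(v')\le I_+(u)$ on the segment. For $a<k<a'$, let $\hat b^k$ be $b^k$ with the means in shell $k$ set to zero. Then (12) gives
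$$c_k(\hat b^k)\le(I_+(u)+2C)m\le Em. \tag{15}$$

### Step 5: The shells between $a$ and $a'$

Let $\mathcal S=\{k:a<k<a',\ W_k>0\}$. These shells are not large, so $W_k<\Lambda$. For $k\in\mathcal S$ and $|\tau|\le1/16$, put
$$\pi_k(\tau)=\nu_{\hat b^k+\tau t}(|S|\le2W_k).$$

Give $X$ the means $b^a+\tau t$, and give $Y$ the means $b^{a'-1}+\tau t$. Then $Z^j$ has means $b^j+\tau t$ for $a\le j<a'$. By (14), with probability $1-o(1)$ the output changes at some $k\in\mathcal S$. When it changes at $k$, the sum without shell $k$ has absolute value at most $W_k$, so $|S|\le2W_k$ for every value of that shell. Therefore
$$\sum_{k\in\mathcal S}\pi_k(\tau)\ge1-o(1)\quad\text{uniformly in }\tau. \tag{16}$$

Let $\bar\pi_k$ be the average of $\pi_k(\tau)$ over $\tau$. The probability $\pi_k(\tau)$ is negligible unless $|M(\hat b^k)+\tau\Delta|\le3\Lambda$. Hence
$$\bar\pi_k=O(\Lambda/\Delta). \tag{17}$$

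Call $k\in\mathcal S$ *crowded* if at least $\Lambda^6$ shells $j$ have $R_k/2\le R_j\le R_k$. We claim that the uncrowded shells contribute $o(1)$ to $\sum_k\bar\pi_k$.

List them as $k_1,k_2,\dots$ in order of decreasing $R_k$. By definition, $R_k$ falls by more than a factor $2$ every $\Lambda^6$ places. Let $N=\Lambda^6\lceil\log_2(4m^2)\rceil$, and let $\omega_l$ be the largest absolute weight in shell $k_l$. For $l'\ge l+N$,
$$\omega_{l'}\le W_{k_{l'}}\le mR_{k_{l'}}<\frac{R_{k_l}}{4m}\le\frac{\omega_l}4.$$

Let $l>gN$, and consider the $g$ votes with absolute weights $\omega_{l-gN},\dots,\omega_{l-2N},\omega_{l-N}$. Each of these weights exceeds four times the next, and the last exceeds $4W_{k_l}$. So distinct sign patterns of these votes give sums that differ by more than $4W_{k_l}$. Given all other votes, at most one pattern has $|S|\le2W_{k_l}$. It follows that $\bar\pi_{k_l}\le\zeta^g$, where $\zeta=(1+\mu')/2<1$.

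Use (17) for the first $N\Lambda$ shells in the list, and this bound for the rest. Their total contribution is at most
$$N\Lambda\cdot O(\Lambda/\Delta)+N\sum_{g\ge\Lambda}\zeta^g=o(1),$$
since $N$ and $\Lambda$ are polylogarithmic in $m$. This proves the claim.

By (16), there are now a crowded shell $k$ and a value of $\tau$ with $\pi_k(\tau)\ge1/(2K)$. Choose $\Lambda^6$ shells that make $k$ crowded. Set $t_i'=\Lambda^{-4}\operatorname{sgn}w_i$ on these shells, and $t_i'=0$ elsewhere. Then $\|t'\|_2^2\le m/\Lambda^2$, every absolute weight on the support of $t'$ is at most $R_k$, and for large $m$,
$$w\cdot t'\ge\Lambda^2R_k/2\ge\max(\Lambda R_k,\,8W_k).$$
Lemma 2 applies with the mean vector $\hat b^k+\tau t$ and the direction $t'$. By (15) and (i), it yields $B_k\ge e^{-Em-o(m)}$. This proves (11), and hence part (a).

### Step 6: Simple majority

Now let $w_0=0$ and $w_i=1$ for all $i$. Let $b^{(k)}$ equal $+\mu$ before shell $k$, zero on it, and $-\mu$ after it. As $k$ goes from $1$ to $n$, $M(b^{(k)})$ passes from a nonpositive to a nonnegative value in steps of at most $2m$. So $|M(b^{(k)})|\le m$ for some $k$.

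Subtract $M(b^{(k)})/K$ from every coordinate to obtain $b$ with $M(b)=0$. Since $K/m\to\infty$, fact (i) gives $c_k(b)\le2Cm+o(m)$. Apply Lemma 2 with $t_i=m^{1/4}/\sqrt K$. Here $\Delta=m^{1/4}\sqrt K$, and the probability condition follows from Chebyshev's inequality. Thus $B_k\ge e^{-D_{1/2}m-o(m)}$, which proves the lower bound in part (b). ∎

## Appendix F: Proof of Theorem 4

Fix the two labels, and let $S_t$ be the margin of $Z^t$. By Hoeffding's inequality, $|S_t-\mathbb ES_t|<\mu K/2$ for all $0\le t\le n$, except with probability at most $2(n+1)e^{-\mu^2K/8}$. Assume that these inequalities hold.

The outputs at $t=0$ and $t=n$ then equal the previous and the current label, respectively. A switch to $+1$ at time $t$ requires $\mathbb ES_t>0$, and a switch to $-1$ requires $\mathbb ES_t<0$. If the labels agree, $\mathbb ES_t$ is constant and has their sign. Otherwise it moves monotonically toward the current label. In neither case can the output leave the current label after reaching it, so the event is detected. ∎
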